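# A Square-Root Barrier for Uncoupled Lifted Decision Rules in Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

**Problem definition:** He, Hu and Zhang (2020) reposition a shared fleet with an enhanced linear decision rule (ELDR), which is affine in the demands and in auxiliary variables. We ask how far it can be improved by adding auxiliary variables and tightening their bounds.

**Academic/Practical relevance:** These are standard ways to refine a decision rule in distributionally robust optimization. We prove a limit that holds for any number and choice of auxiliary variables, provided each is constrained separately by a convex set. We call such liftings *uncoupled*.

**Methodology:** The lower bounds use convex envelopes and symmetrization. The upper bounds are explicit policies.

**Results:** Let $C$ be the fleet size and $T$ the horizon. Suppose the trip distribution is fixed, unit costs are bounded away from zero, and the ambiguity set contains an i.i.d. demand process with nonconstant net flow. Once $T/C$ exceeds a constant, every uncoupled lifting costs $\Omega(1/\sqrt C)$ per period. In a balanced 2-region system with bounded demand and variance parameter $\sigma^2$, ELDR costs $(1+o(1))\sigma/\sqrt C$ per period as $C$ and $T/C$ grow, so this order is tight. In the same system, coupling auxiliary variables in pairs reduces the cost to $O(\log^2C/C)$. Under nondegenerate i.i.d. demand and long horizons, its best polynomial rule of degree $k\ge2$ costs $\Theta(1/\sqrt{C\min\{k,C\}})$ per period.

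**Managerial implications:** For large balanced fleets and long horizons, constraints that link auxiliary variables can matter more than extra moment information. Re-solving does not always repair the loss. In an example with a constant discount on first-period moves, rolling-horizon ELDR costs $\Omega(\sqrt C/\log^2C)$ times as much as never repositioning.

*Key words:* fleet repositioning; distributionally robust optimization; decision rules; lower bounds.

---

## 1. Introduction

In a free-float vehicle sharing system, customers decide where the fleet ends up. Even when the flows between two neighborhoods balance on average, random differences accumulate until one of them runs short. The operator can move vehicles, or it can own enough of them to absorb the fluctuations. A good planning method should turn a larger fleet into fewer moves.

He et al. (2020) plan these moves with a distributionally robust model. Following Bertsimas et al. (2019), they attach an auxiliary variable to each moment constraint and make all decisions affine in the demands and these variables. They prove that the resulting ELDR is optimal for one period under a condition on the variance of total demand. In their 2-region benchmark with up to four periods, it is within 6% of the dynamic program. They also find that upper bounds on the auxiliary variables improve it. It is natural to continue in this direction, with more variables and tighter bounds on each.

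We determine how far that approach can go, up to a constant factor. Section 3 gives the model and a balanced 2-region system. Section 4 proves a lower bound for all uncoupled liftings on general networks, shows that ELDR attains its order, and shows that coupling variables in pairs overcomes it. For the balanced system with $C\to\infty$ and $T/C\to\infty$, the results are as follows.

| Decision rule | Worst-case expected cost per period |
|---|---|
| Affine in demands only | at least $1-o(1)$ |
| ELDR | $(1+o(1))\,\sigma/\sqrt C$ |
| Any uncoupled lifting | $\Omega(1/\sqrt C)$ |
| A lifting coupled in pairs | $O(\log^2 C/C)$ |

These results concern the rule that the optimization model plans. Section 5 shows that the errors in the ELDR plan can survive re-solving, and determines what polynomial rules of each degree achieve.

## 2. Literature Review

Benjaafar et al. (2022) characterize optimal repositioning in rental networks, and Jiang et al. (2025) analyze base-stock policies. Our subject is the loss caused by the decision-rule approximation.

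Much of the theory of affine rules gives conditions for exactness. Examples are Bertsimas et al. (2010) and Iancu et al. (2013) for multistage robust problems, Bertsimas et al. (2019) and Georghiou et al. (2026) for two-stage distributionally robust problems, and Murthy and Padmanabhan (2026) for control with decomposable ambiguity. On the negative side, Bertsimas and Goyal (2012) show that affine rules can lose a factor polynomial in the dimension of a two-stage robust problem. Their bound concerns rules without auxiliary variables. Ours allows the modeler to choose the variables, and the gap appears with a one-dimensional state. Polynomial rules were proposed by Bertsimas et al. (2011) and Bampou and Kuhn (2011). We know of no earlier matching bounds on their cost in repositioning.

The closest work is by Thomä et al. (2024), who study the piecewise affine liftings of Georghiou et al. (2015). They find a subset of the relaxed lifted support on which every lifted rule agrees with an ordinary affine rule. This excludes any gain under a worst-case objective, but leaves room for gains in expected cost. We also restrict a rule to a section of the lifted support. Our section is nonlinear, exists for every uncoupled lifting, and preserves expected cost. The last property is essential, because lifting does improve on affine rules here, by a factor of order at least $\sqrt C$.

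Several tools are borrowed. Symmetrization is due to Minsky and Papert (1969), and its use with the Markov and Bernstein inequalities follows Paturi (1992) and Nisan and Szegedy (1994). Moving-average rules are familiar from order smoothing (Balakrishnan et al. 2004). Our paired variables are piecewise linear features of the kind used by Georghiou et al. (2015). We arrange them by the dyadic decomposition behind the classical Rademacher–Menshov inequality, which is the source of the squared logarithm.

## 3. Fleet Repositioning Problem

We use the model of He et al. (2020), with $N$ regions, $C$ divisible vehicles and a time-invariant trip distribution $(\alpha_{ij})$. Write $[T]=\{1,\dots,T\}$. Region $i$ starts period $t$ with $x_{it}$ vehicles. The firm moves $r_{ijt}$ vehicles from $i$ to $j$, observes the demand $d_{it}$, and serves $w_{it}$ trips. The constraints are

$$
\begin{aligned}
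&r_{ijt}\ge0,\qquad \sum_j r_{ijt}\le x_{it},\qquad y_{it}=x_{it}+\sum_j(r_{jit}-r_{ijt}),\\
&w_{it}\le\min\{d_{it},y_{it}\},\qquad x_{i(t+1)}=y_{it}+\sum_j\alpha_{ji}w_{jt}-w_{it}.
\end{aligned}\tag{1}
$$

The demand vector $\mathbf d$ lies in a bounded box $\mathcal W$. Period $t$ costs

$$c_t=\sum_{i,j}s_{ijt}r_{ijt}+\sum_i\bar p_{it}(d_{it}-w_{it}).$$

Except in Section 5.1, we normalize so that all $s_{ijt},\bar p_{it}\ge1$.

Write $x_t=x_{1t}$ and $y_t=y_{1t}$. Let $\xi_t=\sum_j\alpha_{j1}d_{jt}-d_{1t}$ be the net inflow to region 1 if all demand is served. For an interval $I$ of periods, let $S_I=\sum_{t\in I}\xi_t$.

**Lemma 1.** *Every solution of (1) satisfies $0\le x_t\le C$ and $c_t\ge0$ for $t\in[T]$, and*

$$c_t\ge|\xi_t+x_t-x_{t+1}|\qquad\text{for }t\in[T-1].\tag{2}$$

*Proof:* Appendix A.1.

### 3.1. A Balanced 2-Region System

The *balanced system* has $N=2$, $\alpha_{12}=\alpha_{21}=1$, all unit costs equal to 1, and $x_1=C/2$. Its demands are $d_{1t}=1$ and $d_{2t}=1+\xi_t$, with $\xi_t\in[-1,1]$. For a fixed $\sigma\in(0,1]$, its ambiguity set is

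$$\mathbb F=\left\{\mathbb P\text{ on }[-1,1]^T:\ \mathbb E\boldsymbol\xi=\mathbf 0,\ \ \mathbb E S_I^2\le\sigma^2|I|\text{ for every interval }I\subseteq[T]\right\}.$$

This is the partial cross moment set of He et al. (2020), with the parameters of uncorrelated demand. The system is favorable to their method, since the total demand whose variance they bound equals the net flow plus a constant.

Let $Z^*$ be the infimum of the worst-case expected total cost over all non-anticipative policies. For this system, constants in asymptotic notation may depend on $\sigma$.

A rule that is affine in the demands alone costs at least $T-1-C$. Indeed, (2) gives this bound at both $\boldsymbol\xi=\mathbf 1$ and $\boldsymbol\xi=-\mathbf 1$, and the expected cost is the average of the two costs.

## 4. Limits of Lifted Decision Rules

### 4.1. Lifted Ambiguity Sets

A *lifting* of an ambiguity set consists of a closed convex set $\bar{\mathcal W}\subseteq\mathcal W\times\mathbb R^m$ and a family $\mathbb G$ of distributions on it. These distributions have finite means, and their $\mathbf d$-marginals form the given ambiguity set. Each auxiliary variable $u_j$ is observed at the end of a specified period.

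The *value* of the lifting is the infimum of $\sup_{\mathbb Q\in\mathbb G}\mathbb E_{\mathbb Q}\sum_tc_t$ over non-anticipative rules that are affine in $(\mathbf d,\mathbf u)$ and satisfy (1) throughout $\bar{\mathcal W}$.

The lifting is *uncoupled* if there are closed convex sets $\mathcal K_j$ such that

$$\bar{\mathcal W}=\{(\mathbf d,\mathbf u)\in\mathcal W\times\mathbb R^m:\ (\mathbf d,u_j)\in\mathcal K_j\text{ for all }j\in[m]\}.\tag{3}$$

This includes the epigraph constraints $g_j(\mathbf d)\le u_j$ of Bertsimas et al. (2019) and the upper bounds added by He et al. (2020). It also allows $u_j$ to represent any bounded measurable function of the whole demand history, with $\mathcal K_j$ the closed convex hull of its graph.

In the balanced system, the ELDR lifting is

$$S_I^2\le v_I\le|I|^2,\qquad \mathbb E v_I\le\sigma^2|I|,\qquad \mathbb E\boldsymbol\xi=\mathbf 0,\tag{4}$$

where $I$ ranges over all intervals. Singletons may be listed twice, to include the separate variables for marginal variances. We denote its value by $Z^{\rm ELDR}$.

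### 4.2. A Lower Bound for Uncoupled Liftings

The main result holds on any network. For i.i.d. demand vectors $\mathbf d_1,\dots,\mathbf d_T$, define $\delta=\min_a\mathbb E|\xi_1-a|$. This is positive unless the net inflow is constant.

**Proposition 1.** *Let $\bar{\mathcal W}$ have the form (3). Let $\mathbb Q$ be a distribution on it with finite mean, under which the demand vectors are i.i.d. with $\delta>0$. Suppose $C\ge\delta$ and $T>161C/\delta$. Then every rule that is affine in $(\mathbf d,\mathbf u)$ and satisfies (1) on $\bar{\mathcal W}$ has*

$$\mathbb E_{\mathbb Q}\sum_{t\in[T]}c_t\ \ge\ \frac{\delta^{3/2}}{305}\,\frac{T}{\sqrt C}.$$

*Proof:* Appendix A.2.

The bound does not depend on the number of auxiliary variables. It concerns a single distribution, so it persists even if the firm learns the demand law exactly.

The proof uses the fact that uncoupled variables can be changed one at a time. We replace each by a mixture of a convex and a concave envelope with the same mean, which leaves the expected cost unchanged. The stock then becomes a difference of two convex functions, each varying by $O(C)$. Such a function cannot track a sum of many more than $C$ independent shocks. Every window of length proportional to $C$ therefore costs $\Omega(\sqrt C)$.

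### 4.3. The Exact Rate of ELDR

The order in Proposition 1 is attained by the lifting that He et al. (2020) already use.

**Proposition 2.** *In the balanced system, as $C\to\infty$ and $T/C\to\infty$,*

$$Z^{\rm ELDR}=(1+o(1))\,\frac{\sigma T}{\sqrt C}.$$

*The upper bound holds uniformly in $T$ as $C\to\infty$.*

*Proof:* Appendix A.3.

An asymptotically optimal ELDR undoes each shock in equal installments over about $C$ periods.

### 4.4. Coupling in Pairs

Proposition 1 requires that each constraint involve at most one auxiliary variable. The next result shows that "one" cannot be replaced by "two".

**Proposition 3.** *Consider the balanced system with $C\ge40$. One can add $O(T/C)$ pairs of auxiliary variables to (4), with linear constraints that each involve only one pair, to obtain a lifting of $\mathbb F$ with value*

$$O\!\left(\frac TC\,\log^2\big(2+\min\{C,T/C\}\big)\right).\tag{5}$$

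*The bound is achieved by an explicit policy that loses no sales, so it also holds for $Z^*$. That policy costs $O(T/C)$ under every $\mathbb P\in\mathbb F$ with independent $\xi_t$.*

*Proof:* Appendix A.4.

The pair $u_I^\pm$ records how far $S_I$ lies above or below a tolerance band $[-\beta,\beta]$. The coupling constraint is $|S_I-u_I^++u_I^-|\le\beta$. The lifted support thus remains second-order cone representable.

**Corollary 1.** *In the balanced system, let $C$ be sufficiently large and $T>161C/\sigma$. The value $Z$ of any uncoupled lifting of $\mathbb F$ satisfies*

$$Z=\Omega(Z^{\rm ELDR})\qquad\text{and}\qquad Z=\Omega\big(\sqrt C/\log^2C\big)\,Z^*.$$

*If $T=\lceil162C/\sigma\rceil$, then $Z=\Omega(\sqrt T)$ while $Z^*=O(1)$.*

*Proof:* The set $\mathbb F$ contains the i.i.d. law that is uniform on $\{-\sigma,\sigma\}$, for which $\delta=\sigma$. Apply Propositions 1–3. □

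## 5. Extensions

### 5.1. Extension: rolling-horizon implementation

He et al. (2020) implement only the first decision of the plan and then re-solve. An inaccurate plan might therefore be harmless. The next example shows that it need not be.

Let $\eta=2^{-10}$. Modify the balanced system so that $x_1=\eta C$ and first-period moves cost $\eta$ per vehicle. All other costs remain 1. Take $T=\lceil\eta C^{3/2}/\sigma\rceil$.

**Proposition 4.** *In this example, for sufficiently large $C$, every ELDR solution within 10% of the optimal ELDR value moves at least $\eta C$ vehicles in period 1. Rolling-horizon ELDR therefore costs at least $\eta^2C$ on every demand path. Never repositioning has expected cost $O(\sqrt C\log^2C)$, uniformly over $\mathbb P\in\mathbb F$.*

*Proof:* Appendix A.5.

The model overstates the future cost of an uneven fleet and pays to even it out. Later re-solving cannot recover that payment.

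### 5.2. Extension: polynomial decision rules

Another way to improve ELDR is to raise its degree.

**Proposition 5.**

*(a) On any network, let the demand vectors be i.i.d. with $0<\delta\le C$. Let $k\ge1$, $\kappa=\min\{k,C/\delta\}$ and $T>101\kappa C/\delta$. If a policy satisfies (1) almost surely and each $x_t$ is a polynomial of degree at most $k$ in the demands, its expected cost is at least*

$$\frac{\delta^{3/2}}{121}\,\frac{T}{\sqrt{\kappa C}}.$$

*With $\kappa=C/\delta$, the same statement holds without any restriction on the form of the policy.*

*(b) In the balanced system, let $C$ be sufficiently large and $k\ge2$. There is a feasible non-anticipative policy whose decisions are polynomials of degree at most $k$ and whose expected cost is $O(T/\sqrt{C\min\{k,C\}})$ under every $\mathbb P\in\mathbb F$ with independent $\xi_t$. Under arbitrary $\mathbb P\in\mathbb F$, the bound holds with an additional term $O(T\log^2k/C)$.*

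*Proof:* Appendix A.6.

Fix a nondegenerate i.i.d. law in $\mathbb F$ and let $T>101C^2/\delta^2$. The two bounds then match for every $k\ge2$, up to constants depending on the law and $\sigma$. Degree of order $C$ is thus necessary and sufficient to come within a constant factor of the dynamic program. The paired rule of Proposition 3 already does so.

## 6. Conclusion

In the balanced system with a large fleet and a long horizon, no uncoupled lifting improves on ELDR by more than a constant factor. Neither does a polynomial rule of fixed degree. Both remain a factor $\Omega(\sqrt C/\log^2C)$ above what pairs of linked variables achieve.

Our results are asymptotic, and the constants outside Proposition 2 are not optimized. They do not conflict with the short-horizon experiments of He et al. (2020). They also do not cover rules that are truncated after optimization. Proposition 4 uses a first-period discount, and we leave open how rolling-horizon ELDR performs when all costs are stationary.

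---

## Appendix A: Proofs

### A.1. Proof of Lemma 1

By (1), $x_{it}\ge\sum_jr_{ijt}\ge0$ and $d_{it}-w_{it}\ge0$. Since $\sum_i\alpha_{ji}=1$, we also have $\sum_ix_{it}=C$. Finally,

$$x_{t+1}-x_t-\xi_t=\sum_{j\ne1}(r_{j1t}-r_{1jt})-\sum_j(\alpha_{j1}-1_{\{j=1\}})(d_{jt}-w_{jt}).$$

Every coefficient on the right has absolute value at most 1, which gives (2). □

### A.2. Proof of Proposition 1

For $f:\{-1,1\}^L\to\mathbb R$, let $q_f(n)$ be the average of $f$ over vectors with exactly $n$ plus signs. Define the *central slope*

$$\operatorname{sl}(f)=\max\{|q_f(n+1)-q_f(n)|:\ n\in\mathbb Z,\ L/4\le n\le 3L/4-1\}.$$

It is a seminorm in $f$. Below, $L\ge100$, the vector $\boldsymbol\epsilon$ is uniform on $\{-1,1\}^L$, and $X=\sum_t\epsilon_t$. We write $\operatorname{osc}F=\sup F-\inf F$.

**Lemma 2.** *We have $\mathbb E|X|\ge\sqrt{L/3}$. If $\operatorname{sl}(f)\le\lambda$, then $\mathbb E|a+\lambda X-f(\boldsymbol\epsilon)|\ge\lambda\sqrt L/6$ for every real $a$.*

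*Proof.* Hölder's inequality gives $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Since $\mathbb EX^2=L$ and $\mathbb EX^4\le3L^2$, the first claim follows.

Let $n=(L+X)/2$ and $\psi(n)=a+\lambda(2n-L)-q_f(n)$. On the integers of $[L/4,3L/4]$, the function $\psi$ increases by at least $\lambda$ per step. Hence $|\psi(n)|+|\psi(L-n)|\ge\lambda|X|$ whenever $|X|\le L/2$. Also, $\mathbb E[|X|1_{\{|X|>L/2\}}]\le2\mathbb EX^2/L=2$. Jensen's inequality and the symmetry between $n$ and $L-n$ give

$$\mathbb E|a+\lambda X-f|\ge\mathbb E|\psi(n)|\ge\frac\lambda2\left(\sqrt{L/3}-2\right)\ge\frac{\lambda\sqrt L}6.\qquad\square$$

**Lemma 3.** *If $F$ is convex and bounded on $[-1,1]^L$ and $f(\boldsymbol\epsilon)=F(\boldsymbol\epsilon/2)$, then $\operatorname{sl}(f)\le8\operatorname{osc}F/L$.*

*Proof.* Let $\mathbf g$ be a subgradient of $F$ at $\boldsymbol\epsilon/2$. The point $(\boldsymbol\epsilon+\operatorname{sign}\mathbf g)/2$ lies in the cube, so $\|\mathbf g\|_1\le2\operatorname{osc}F$. Flipping $\epsilon_i$ lowers $f$ by at most $|g_i|$.

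Take a uniform vector with $n$ plus signs and flip a uniformly chosen minus sign. The result is uniform among vectors with $n+1$ plus signs. Therefore

$$q_f(n+1)\ge q_f(n)-\frac{2\operatorname{osc}F}{L-n}.$$

Flipping a plus sign similarly gives $q_f(n)\ge q_f(n+1)-2\operatorname{osc}F/(n+1)$. In the central range, both denominators are at least $L/4$. □

We now prove the proposition. Set $L=\lceil160C/\delta\rceil$, so that $100\le L\le161C/\delta<T$. Fix a window $I=\{t_0,\dots,t_0+L-1\}\subseteq[T-1]$, and put $\Delta=x_{t_0+L}-x_{t_0}$ and $c_I=\sum_{t\in I}c_t$. Both are affine in $(\mathbf d,\mathbf u)$. By Lemma 1,

$$|\Delta|\le C\quad\text{and}\quad c_I\ge|S_I-\Delta|\qquad\text{on }\bar{\mathcal W}.\tag{6}$$

**Step 1: random signs.** For $t\in I$, set $\epsilon_t=1$ if $\xi_t$ is above a fixed median and $\epsilon_t=-1$ if it is below. Break ties with independent coins, biased so that $\mathbb E\epsilon_t=0$. The pairs $(\mathbf d_t,\epsilon_t)$ are i.i.d., and $\mathbb E[\xi_t\epsilon_t]=\delta$.

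By independence, $\mathbf d(\boldsymbol\epsilon):=\mathbb E[\mathbf d\mid\boldsymbol\epsilon]$ is affine in $\boldsymbol\epsilon$. Extend it affinely to $\boldsymbol\theta\in[-1,1]^L$. Then

$$S_I(\mathbf d(\boldsymbol\theta))=L\,\mathbb E\xi_1+\delta\sum_{t\in I}\theta_t.\tag{7}$$

**Step 2: replacing the auxiliary variables.** Let $f_j(\boldsymbol\epsilon)=\mathbb E[u_j\mid\boldsymbol\epsilon]$. By convexity, $(\mathbf d(\boldsymbol\epsilon),f_j(\boldsymbol\epsilon))\in\mathcal K_j$.

Let $g_j(\boldsymbol\theta)$ and $h_j(\boldsymbol\theta)$ be the minimum and maximum of $\mathbb E_\pi f_j$ over distributions $\pi$ on $\{-1,1\}^L$ with mean $\boldsymbol\theta$. Then $g_j$ is convex and $h_j$ is concave. By convexity of each $\mathcal K_j$ and by (3),

$$(\mathbf d(\boldsymbol\theta),\mathbf u)\in\bar{\mathcal W}\quad\text{whenever }g_j(\boldsymbol\theta)\le u_j\le h_j(\boldsymbol\theta)\text{ for all }j.\tag{8}$$

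The equal mixture of the point mass at $\boldsymbol\epsilon$ and the uniform distribution has mean $\boldsymbol\epsilon/2$. Thus

$$g_j(\boldsymbol\epsilon/2)\le\tfrac12\big(f_j(\boldsymbol\epsilon)+\mathbb Eu_j\big)\le h_j(\boldsymbol\epsilon/2).$$

Taking expectations, we find $\lambda_j\in[0,1]$ such that $\tilde u_j=\lambda_jg_j+(1-\lambda_j)h_j$ satisfies $\mathbb E\tilde u_j(\boldsymbol\epsilon/2)=\mathbb Eu_j$.

The random point $(\mathbf d(\boldsymbol\epsilon/2),\tilde{\mathbf u}(\boldsymbol\epsilon/2))$ lies in $\bar{\mathcal W}$ and has the same mean as $\mathbb Q$. Put $\tilde\Delta(\boldsymbol\theta)=\Delta(\mathbf d(\boldsymbol\theta),\tilde{\mathbf u}(\boldsymbol\theta))$. Since $c_I$ is affine, (6) and (7) give

$$\mathbb E_{\mathbb Q}c_I\ge\mathbb E\left|L\,\mathbb E\xi_1+\tfrac\delta2X-\tilde\Delta(\boldsymbol\epsilon/2)\right|.\tag{9}$$

**Step 3: a bounded convex decomposition.** Let $\nu_j$ be the coefficient of $u_j$ in $\Delta$, and let $\omega_j=h_j(\mathbf 0)-g_j(\mathbf 0)$. At $\boldsymbol\theta=\mathbf 0$, (8) describes a box with side lengths $\omega_j$ on which $|\Delta|\le C$. Hence

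$$\sum_j|\nu_j|\omega_j\le2C.$$

Choose an affine function $\ell_j\le g_j$ with $\ell_j(\mathbf 0)=g_j(\mathbf 0)$. The function $h_j-\ell_j$ is concave and nonnegative, and equals $\omega_j$ at $\mathbf 0$. Its values at $\boldsymbol\theta$ and $-\boldsymbol\theta$ therefore sum to at most $2\omega_j$. It follows that

$$0\le g_j-\ell_j\le h_j-\ell_j\le2\omega_j.$$

Up to an affine function, $\tilde\Delta$ equals

$$\sum_j\big[\nu_j\lambda_j(g_j-\ell_j)+\nu_j(1-\lambda_j)(h_j-\ell_j)\big].$$

In each bracket, one term is convex and the other is concave, and each has oscillation at most $2|\nu_j|\omega_j$. Let $-G$ be the sum of the concave terms, and put $F=\tilde\Delta+G$. Then $F$ and $G$ are convex, $\operatorname{osc}G\le4C$, and $\operatorname{osc}F\le2C+4C=6C$.

**Step 4: summing over windows.** By Lemma 3, $\tilde\Delta(\boldsymbol\epsilon/2)$ has central slope at most $80C/L\le\delta/2$. Lemma 2 and (9) give $\mathbb E_{\mathbb Q}c_I\ge\delta\sqrt L/12$. There are $\lfloor(T-1)/L\rfloor\ge T/(2L)$ disjoint windows. The total expected cost is therefore at least

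$$\frac{\delta T}{24\sqrt L}\ge\frac{\delta^{3/2}T}{24\sqrt{161\,C}}\ge\frac{\delta^{3/2}T}{305\sqrt C}.\qquad\square$$

### A.3. Proof of Proposition 2

**Upper bound.** For large $C$, let $M=\lfloor C-2\sqrt C/\sigma-1\rfloor$ and $\rho=\sigma\sqrt M$. Serve all demand and make no move in period 1. For $t\ge2$, let $I=\{\max(1,t-M),\dots,t-1\}$ and set

$$r_{12t}=\frac{v_I+2\rho S_I+\rho^2}{4\rho M},\qquad r_{21t}=\frac{v_I-2\rho S_I+\rho^2}{4\rho M}.\tag{10}$$

Since $S_I^2\le v_I\le M^2$ and $\rho\le M$, both moves lie in $[0,\sqrt M/\sigma]$. Their difference is $S_I/M$. With $\xi_l=0$ for $l\le0$, this gives

$$y_t=\frac C2+\sum_{i=1}^M\left(1-\frac iM\right)\xi_{t-i}.$$

Thus $|y_t-C/2|\le(M-1)/2$ and $|x_t-C/2|\le(M+1)/2$. Each region holds at least $\sqrt C/\sigma$ vehicles before repositioning and at least 2 afterward, so (1) holds. The expected cost per period is at most

$$\frac{\sigma^2M+\rho^2}{2\rho M}=\frac{\sigma}{\sqrt M}=(1+o(1))\frac\sigma{\sqrt C}.$$

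**Lower bound.** Let $v_I^0=\sigma^2|I|$ and $\mathbf z^0=(\mathbf 0,\mathbf v^0)$. The point mass at $\mathbf z^0$ satisfies (4), so the value of an ELDR is at least $\sum_tc_t(\mathbf z^0)$. Let $\mathbf a_t$ be the coefficient vector of $\boldsymbol\xi$ in $x_t$. By non-anticipativity, it is supported on the coordinates $l<t$.

**Lemma 4.** *Consider a feasible ELDR in the balanced system, with any initial stock.*

*(i) For $t\in[T]$, we have $\|\mathbf a_t\|_1\le C/2$. If $x_t(\mathbf z^0)\le C/256$, then $\|\mathbf a_t\|_1\le C/8$.*

*(ii) If $H\ge1$ and $\|\mathbf a_t\|_1\le H$ for all $t\in[T]$, then*

$$\sum_tc_t(\mathbf z^0)\ge\frac\sigma{\sqrt{2H}}\left[(T-1)\left(1-\frac1{2H}\right)-\frac{3H}2\right].$$

*Proof.* (i) For $\tau\in(0,1]$, let $v_I^\tau=(1-\tau^2)v_I^0+\tau^2|I|^2$. The point $(\tau\boldsymbol\xi,\mathbf v^\tau)$ lies in the lifted support for every $\boldsymbol\xi\in[-1,1]^T$. Since $0\le x_t\le C$ there, $\tau=1$ gives the first claim. For general $\tau$, nonnegativity and affinity give

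$$\tau\|\mathbf a_t\|_1\le x_t(\mathbf 0,\mathbf v^\tau)\le x_t(\mathbf z^0)+\tau^2C.$$

Taking $\tau=1/16$ gives the second claim.

(ii) Let $A=3\sigma/(2\sqrt{2H})$ and $\psi(s)=A(1-s/(3H))^+$. For $0<n\le3H$,

$$\frac1{\sqrt n}\int_0^n\psi(s)\,ds=A\sqrt n\left(1-\frac n{6H}\right)\le\sigma,$$

with the maximum at $n=2H$. The integral is constant for $n\ge3H$, so it is at most $\sigma\sqrt n$ for all $n$.

Define $\zeta^t_l=\psi(t+1-l)$ for $l\le t$, and $\zeta^t_l=0$ otherwise. Since $\psi$ is nonincreasing, the sum of $\boldsymbol\zeta^t$ over any interval $I$ lies in $[0,\sigma\sqrt{|I|}]$. Both points $(\pm\boldsymbol\zeta^t,\mathbf v^0)$ thus lie in the lifted support. Averaging (2) at these two points gives

$$c_t(\mathbf z^0)\ge\psi(1)+(\mathbf a_t-\mathbf a_{t+1})'\boldsymbol\zeta^t.$$

Summing over $t\in[T-1]$ and using $\mathbf a_1=\mathbf 0$, we obtain

$$\sum_tc_t(\mathbf z^0)\ge(T-1)\psi(1)+\sum_{t=2}^{T-1}\mathbf a_t'(\boldsymbol\zeta^t-\boldsymbol\zeta^{t-1})-\mathbf a_T'\boldsymbol\zeta^{T-1}.$$

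On the support of $\mathbf a_t$, the entries of $\boldsymbol\zeta^t-\boldsymbol\zeta^{t-1}$ have absolute value at most $A/(3H)$. The right side is therefore at least $A[(T-1)(\tfrac23-\tfrac1{3H})-H]$, which is the stated bound. □

Taking $H=C/2$ completes the proof of Proposition 2. □

### A.4. Proof of Proposition 3

Fix integers $M\ge1$ and $J\ge0$, and let $n_j=2^jM$. For $0\le j\le J$, a *block of level $j$* is an interval $\{(i-1)n_j+1,\dots,in_j\}$ contained in $[T]$. There are at most $T/n_j$ such blocks.

**Lemma 5.** *Suppose each block $I$ of level $j$ carries two numbers $u_I^\pm$, known at the end of $I$, such that*

$$0\le u_I^\pm\le U_j,\qquad|S_I-u_I^++u_I^-|\le\beta_j,\tag{11}$$

*where $\beta_J=0$. Suppose also that*

$$2M+\sum_j\beta_j\le C/4,\qquad\sum_jU_j\le MC/4.\tag{12}$$

*Then the balanced system has a non-anticipative rule, affine in $(\boldsymbol\xi,\mathbf u)$, that is feasible whenever (11) holds. It serves all demand, makes no move in period 1, keeps $y_t\in[C/4,3C/4]$, and costs at most $2\sum_I(u_I^++u_I^-)$.*

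*Proof.* For $mM\le T$, let $\mathcal D_m$ be the partition of $[mM]$ into maximal blocks, with $\mathcal D_0=\emptyset$. It contains at most one block of each level below $J$. Hence $E_m=\sum_{I\in\mathcal D_m}(u_I^+-u_I^-)$ satisfies

$$|S_{[mM]}-E_m|\le\sum_j\beta_j.$$

For $m\ge1$, define

$$R_m^\pm=\sum_{I\in\mathcal D_m\setminus\mathcal D_{m-1}}u_I^\pm+\sum_{I\in\mathcal D_{m-1}\setminus\mathcal D_m}u_I^\mp,$$

so that $R_m^+-R_m^-=E_m-E_{m-1}$. In passing from $\mathcal D_{m-1}$ to $\mathcal D_m$, one block enters and one block of each lower level leaves. Thus $0\le R_m^\pm\le\sum_jU_j$.

Make no moves in the first $M$ periods. For $mM<t\le(m+1)M$, set $r_{12t}=R_m^+/M$ and $r_{21t}=R_m^-/M$. Serve all demand. With $\lambda=(t-mM)/M$,

$$y_t-C/2=S_{[t-1]}-(1-\lambda)E_{m-1}-\lambda E_m.$$

Its absolute value is at most $2M-1+\sum_j\beta_j\le C/4-1$, and the same bound holds for $t\le M$. So $x_t$ and $y_t$ lie in $[C/4,3C/4]$. Each move is at most $C/4$, and $C/4\ge2$, so (1) holds. Each block enters at most once and leaves at most once, which gives the cost bound. □

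We next choose tolerances that will also serve in Appendix A.6. Assume $2^J\le M$, and set

$$b_j=M\left(\frac1{J+1}+2^{-(J-j)/4}\right),\qquad0\le j\le J.$$

Since $\sum_{i\ge0}2^{-i/4}<7$,

$$\sum_jb_j\le8M,\qquad\sum_j\frac1{b_j}\le\frac{(J+1)^2}M,\qquad\sum_j\frac{n_j}{b_j^3}\le\frac7M,\qquad\frac{n_j}{b_j}\le2^J.\tag{13}$$

Suppose that functions $\phi_j$ satisfy, for $|z|\le n_j$ and a constant $K$,

$$0\le\phi_j(z)\le K\min\{|z|,z^4/b_j^3\},\qquad|\phi_j(z)-z^+|\le Kb_j.\tag{14}$$

Then $\phi_j(z)\le Kz^2/b_j$. For a block of level $j$, every $\mathbb P\in\mathbb F$ has $\mathbb ES_I^2\le n_j$. Under independence we also have $\mathbb ES_I^4\le3n_j^2$. By (13),

$$\mathbb E\sum_j\sum_{I\text{ of level }j}\big[\phi_j(S_I)+\phi_j(-S_I)\big]\le\begin{cases}2KT(J+1)^2/M&\text{for all }\mathbb P\in\mathbb F,\\ 42KT/M&\text{if also the }\xi_t\text{ are independent.}\end{cases}\tag{15}$$

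To prove the proposition, take $M=\lfloor C/40\rfloor$. Let $J\ge0$ be the least integer such that $2^{J+1}>M$ or $2^JM>T$. Then $2^J\le M$ and $J+1=O(\log(2+\min\{C,T/C\}))$.

Add one pair $u_I^\pm$ for each block, which makes at most $2T/M$ pairs. Impose (11) with $U_j=n_j$, $\beta_j=b_j$ for $j<J$, and $\beta_J=0$. Also impose

$$\mathbb Eu_I^\pm\le n_j/b_j\quad(j<J),\qquad\mathbb Eu_I^\pm\le\sqrt{n_J}\quad(j=J).$$

Every $\mathbb P\in\mathbb F$ extends to this lifting: take $u_I^\pm=(\pm S_I-\beta_j)^+$ and $v_I=S_I^2$. Conversely, (4) forces every marginal to lie in $\mathbb F$. So this is a lifting of $\mathbb F$.

Condition (12) holds because $2M+\sum_j\beta_j\le10M$ and $\sum_jU_j\le2M^2$. By Lemma 5 and (13), the levels below $J$ cost at most $4T(J+1)^2/M$ in expectation. Level $J$ either has no blocks or has $n_J>M^2/2$. In the latter case it costs at most $4T/\sqrt{n_J}=O(T/M)$. This proves (5).

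Substituting $u_I^\pm=(\pm S_I-\beta_j)^+$ gives a policy in the original model with the same bound. The functions $\phi_j(z)=(z-b_j)^+$ satisfy (14) with $K=1$. Under independence, (15) therefore bounds the cost of the lower levels by $O(T/C)$. □

### A.5. Proof of Proposition 4

**The ELDR decision.** Moving to $y_1=C/2$ costs at most $\eta C/2$. Following (10) afterward costs at most $(1+o(1))\eta C$. For large $C$, a solution within 10% of optimal thus has value at most $1.7\eta C$.

Suppose such a solution has $y_1\le2\eta C$. Regard it as a rule that starts from $y_1$ and makes no first-period move, so that Lemmas 1 and 4 apply. Its cost at $\mathbf z^0$ is at most $1.7\eta C$. By (2), for all $t\in[T]$,

$$x_t(\mathbf z^0)\le2\eta C+1.7\eta C\le C/256.$$

Lemma 4 with $H=C/8$ now gives a cost of at least $(2-o(1))\sigma T/\sqrt C=(2-o(1))\eta C$, a contradiction. Hence $y_1>2\eta C$, and at least $\eta C$ vehicles are moved.

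**Never repositioning.** Run the policy of Proposition 3 on the same demands in a reference system with $2\eta C$ vehicles. Denote its stock after repositioning by $y_t'$ and its costs by $c_t'$. Then $y_1'=\eta C$, and $1\le y_t'\le C-2$ for large $C$. Its expected total cost is $O(T\log^2C/C)=O(\sqrt C\log^2C)$.

Without repositioning, the actual system loses $\ell_{1t}=(1-x_t)^+$ and $\ell_{2t}=(d_{2t}-C+x_t)^+$ sales, and

$$x_{t+1}=x_t+\xi_t+\ell_{1t}-\ell_{2t}.$$

Let $D_t=x_t-y_t'$, so that $D_1=0$. If $\ell_{1t}>0$, then $\ell_{1t}\le-D_t$. If $\ell_{2t}>0$, then $\ell_{2t}\le D_t$. Consequently $\ell_{1t}+\ell_{2t}\le|D_t|$ for all $t$, and for $t<T$,

$$|D_{t+1}|\le|D_t|-\ell_{1t}-\ell_{2t}+c_{t+1}'.$$

Summing shows that total lost sales are at most $\sum_tc_t'$ on every path. □

### A.6. Proof of Proposition 5

We use four classical facts. The first is from Minsky and Papert (1969), and the others can be found in Cheney (1966). Here $q$ is a polynomial of degree at most $k$, and $\|\cdot\|$ is the supremum norm on $[0,L]$.

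- *Symmetrization:* if $f$ is a polynomial of degree at most $k$ on $\{-1,1\}^L$, then $q_f$ agrees on $\{0,\dots,L\}$ with a polynomial of degree at most $k$.
- *Markov's inequality:* $\|q'\|\le2k^2\|q\|/L$.
- *Bernstein's inequality:* $|q'(z)|\le k\|q\|/\sqrt{z(L-z)}$ for $0<z<L$.
- *Jackson's theorem:* every 1-Lipschitz function on $[-1,1]$ is uniformly within $O(1/m)$ of a polynomial of degree at most $m$, with an absolute constant.

**Part (a).** Let $L=\lceil100\kappa C/\delta\rceil$, so that $100\le L\le101\kappa C/\delta<T$. For a window $I\subseteq[T-1]$ of length $L$, define $\Delta$ and $\boldsymbol\epsilon$ as in Appendix A.2. Put $f(\boldsymbol\epsilon)=\mathbb E[\Delta\mid\boldsymbol\epsilon]$. Then $|f|\le C$, and Lemma 1 and Jensen's inequality give

$$\mathbb Ec_I\ge\mathbb E|L\,\mathbb E\xi_1+\delta X-f(\boldsymbol\epsilon)|.$$

If $\kappa=C/\delta$, then $C\le\delta\sqrt L/10$. Since $X$ is symmetric, any policy has $\mathbb Ec_I\ge\delta\sqrt{L/3}-C\ge\delta\sqrt L/6$.

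Otherwise $\kappa=k$ and $L\ge100k^2$. Each monomial of $\Delta$ involves at most $k$ periods. By independence, its conditional expectation depends on at most $k$ signs. Hence $f$ has degree at most $k$, and $q_f$ extends to a polynomial $q$ of degree at most $k$.

Every point of $[0,L]$ is within $1/2$ of an integer at which $|q|\le C$. Markov's inequality gives $\|q\|\le C+k^2\|q\|/L$, so $\|q\|\le2C$. Bernstein's inequality then gives

$$\operatorname{sl}(f)\le\frac{8kC}{\sqrt3\,L}\le\delta.$$

By Lemma 2, again $\mathbb Ec_I\ge\delta\sqrt L/6$.

In both cases, summing over at least $T/(2L)$ disjoint windows gives $\delta T/(12\sqrt L)$. This proves (a), since $12\sqrt{101}<121$.

**Part (b).** We first construct polynomial substitutes for $(z-b)^+$.

**Lemma 6.** *There is an absolute constant $K\ge1$ with the following property. For all $n,b>0$, some polynomial $\phi$ of degree at most $9n/b$ satisfies, on $[-n,n]$,*

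$$0\le\phi(z)\le K\min\{|z|,z^4/b^3\},\qquad|\phi(z)-z^+|\le Kb.$$

*Proof.* By scaling, assume $n=1$. If $b\ge1$, take $\phi=0$. Otherwise choose an odd integer $m\in[1/b,3/b]$. The identity

$$D(\sin\theta)=\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{|i|\le(m-1)/2}\cos2i\theta$$

defines a polynomial $D$ of degree $m-1$. On $[-1,1]$, it satisfies $|D(z)|\le\min\{1,1/(m|z|)\}$. Since $|\sin i\theta|\le|i||\sin\theta|$, it also satisfies $0\le1-D(z)\le m^2z^2/2$.

By Jackson's theorem, after adding a constant, there is a polynomial $B$ of degree at most $m$ with $z^+\le B(z)\le z^++K_0/m$, where $K_0$ is absolute. Let $\phi=B(1-D)^2$. It is nonnegative, has degree at most $3m\le 9/b$, and satisfies

$$|\phi-B|\le3|D|B\le3(1+K_0)/m.$$

Hence $|\phi-z^+|=O(b)$.

For $|z|\le1/m$, we have $\phi(z)\le(1+K_0)m^3z^4$ and $m^3z^4\le|z|$. For $|z|>1/m$, we have $\phi(z)\le4(1+K_0)|z|$ and $|z|\le m^3z^4$. Since $m^3\le27/b^3$, the lemma follows. □

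For $2\le k<18$, use (10) with $v_I=S_I^2$. This is a quadratic policy of cost $O(T/\sqrt C)$.

For $k\ge18$, let $M=\lfloor C/K_1\rfloor$, where $K_1$ is a large absolute constant. Let $J$ be the largest integer with $2^J\le\min\{k/18,M\}$. Lemma 6 and (13) give polynomials $\phi_j$ of degree at most $9\cdot2^J\le k/2$ that satisfy (14).

For a block of level $j<J$, set $u_I^\pm=\phi_j(\pm S_I)$. Then (11) holds with $U_j=Kn_j$ and $\beta_j=2Kb_j$.

For a block of level $J$, let $\rho=\sqrt{n_J}\in[1,M]$ and set

$$P_I=S_I-\phi_J(S_I)+\phi_J(-S_I),\qquad u_I^\pm=\phi_J(\pm S_I)+\frac{(P_I\pm\rho)^2}{4\rho}.$$

Then $u_I^+-u_I^-=S_I$, so we may take $\beta_J=0$. By (14), $|P_I|\le2Kb_J\le4KM$ and $|P_I|\le(1+K)|S_I|$. The first bound allows $U_J=O(M^2)$.

We now have $\sum_j\beta_j\le16KM$ and $\sum_jU_j=O(M^2)$, with absolute constants. So (12) holds once $K_1$ is large enough. Lemma 5 yields a feasible policy of degree at most $k$.

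Its expected cost is at most twice the bound in (15), plus

$$2\sum_{I\text{ of level }J}\frac{\mathbb EP_I^2+\rho^2}{2\rho}=O\!\left(\frac T{\sqrt{n_J}}\right)=O\!\left(\frac T{\sqrt{C\min\{k,C\}}}\right).$$

Under independence, the bound in (15) is $O(T/C)$, which this term absorbs. For general $\mathbb P\in\mathbb F$, it is $O(T\log^2k/C)$. □
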